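# From Mutual Information to Kullback–Leibler t-Closeness at a Sharp Dimension-Free Price for Gaussian Microdata

Claude

*Autonomous unpublished manuscript*

**Abstract**—t-Closeness limits what each published value reveals about the confidential attributes. Rebollo-Monedero, Forné and Domingo-Ferrer relaxed its Kullback–Leibler version to an average, the mutual information, and solved the relaxed problem for Gaussian data under mean-square error. We remove the relaxation. For jointly Gaussian data in any dimension, an explicit rule meets their optimal average at every output. Its extra distortion is at most half the largest eigenvalue of the covariance of the key attributes, and the constant 1/2 is best possible. For independent, identically distributed Gaussian pairs at a fixed intermediate distortion per coordinate, we find the exact limit of the gap between the two criteria, which is below half a nat in total. For arbitrary data with square-integrable key attributes we obtain a weaker conversion by optimal transport. We also show that their quadratic-Gaussian lower bound, stated for all distributions, is false in that generality, and we correct it.

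**Index Terms**—t-Closeness, microdata anonymization, privacy-distortion function, rate-distortion theory, Brascamp–Lieb inequality, optimal transport.

## 1 Introduction

Each record in a microdata set describes one respondent. After direct identifiers have been deleted, two kinds of attributes remain:

- *Key attributes*, such as age or weight, which an intruder may be able to match with outside sources. These are perturbed before publication.
- *Confidential attributes*, such as income or clinical measurements, which the intruder would like to learn.

A perturbation satisfies t-closeness [2] if, whatever value of the key attributes is published, the posterior distribution of the confidential attributes lies within t of the prior. In this paper the discrepancy is the Kullback–Leibler (KL) divergence, the loss of utility is the mean-square error (MSE), and the joint distribution of the attributes is known.

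Rebollo-Monedero, Forné and Domingo-Ferrer [1] replaced the largest divergence by the average one. Their main result [1, Theorem 2] is the *quadratic-Gaussian lower bound* (QGLB) on this average, together with a rule that attains it for Gaussian data. They caution that an average may leave some respondents exposed. Indeed, whenever their optimal rule leaks any information, its divergence is unbounded, so it is not t-close for any finite t.

### 1.1 Contribution and Plan of this Paper

We strengthen the achievability part of that theorem from average privacy to t-closeness, and we correct its converse part.

- For jointly Gaussian data, the level given by the QGLB can be guaranteed at every output. The total MSE grows by at most half the variance of the leading principal component of the key attributes, however many attributes there are. The factor 1/2 is optimal. This is our main result (Theorem 3).
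- For $n$ independent, identically distributed (i.i.d.) Gaussian pairs at a fixed normalized distortion in $(0,1)$, we determine the least achievable t up to an error that vanishes as $n\to\infty$ (Theorem 4).
- For arbitrary confidential attributes and square-integrable key attributes, t-closeness at most triples the optimal distortion, up to an additive concentration term. That term is dimension-free for log-concave key attributes (Theorem 5).
- The QGLB can fail even when both marginals are Gaussian (Proposition 1). We give a replacement, valid under finite second moments and finite differential entropy, which equals the QGLB when the regression is affine (Theorem 2).

Earlier work is discussed in Section 2, and our tools are listed in Section 3. Section 4 formulates the problem, Section 5 states the results, and Section 6 evaluates them on an example. Section 7 concludes. The proofs are in the appendices.

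## 2 Background and Motivation

Li, Li and Venkatasubramanian [2] introduced t-closeness to prevent attribute disclosure. Their definition allows various distances. We use the KL version spelled out in [1, Section 4.3].

The average criterion is well understood for Gaussian data. Sankar, Rajagopalan and Poor [3] include a coding rate and side information. Tripathy, Wang and Ishwar [4] derive Gaussian trade-offs for several observation models. These results do not bound the divergence at individual outputs.

Constraints on individual outputs have mostly been studied for finite alphabets. Calmon and Fawaz [5] minimize the largest drop in entropy by convex programming. Zamani, Sadeghi and Skoglund [6] treat pointwise constraints through small-leakage approximations. For the Gaussian mechanism, Saeidian [7] studies a different leakage measure and allows a failure probability.

The closest comparison of the two kinds of constraint is due to Babichenko, Talgam-Cohen and Zabarnyi [8], in Bayesian persuasion. For finitely many states and a class of utilities, they bound the ratio between the optima under average and per-output convex constraints. We borrow from them the idea of merging outputs on opposite sides of the threshold. Our concern is which outputs to merge, so that the loss is additive and does not grow with the dimension. We know of no earlier bound of this kind for Gaussian data, nor of an earlier determination of the limiting gap.

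Splitting a measure into one-dimensional pieces that preserve the mean of a function is the localization method of convex geometry. Appendix D uses a two-point version of Klartag's approach to it through optimal transport [9]. Divol and Gaucher [10] also transport the positive and negative parts of a signed measure, in fair regression.

## 3 Mathematical Conventions and Preliminaries

Random variables (r.v.'s) take values in standard Borel spaces, and statements about every output are meant almost surely. Logarithms are natural. We write $\mathrm h$, $\mathrm I$ and $\mathrm D$ for differential entropy, mutual information and KL divergence. The covariance of $X$ is $\Sigma_X$, the largest eigenvalue is $\lambda_{\max}$, and $\Rightarrow$ denotes convergence in distribution.

Besides data processing and the maximum-entropy property of Gaussian distributions [11], we use the following facts.

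- *Lower semicontinuity* [12]. KL divergence is jointly lower semicontinuous under weak convergence. Hence so is mutual information.
- *Brascamp–Lieb inequality* [13]. Let a real r.v. $\tau$ have density proportional to $e^{-\varphi}$, with $\varphi\in C^2$ and $\varphi''>0$. Then $\operatorname{Var}f(\tau)\le \mathrm E[f'(\tau)^2/\varphi''(\tau)]$ for every $f\in C^1$ of finite variance.
- *Spread of log-concave vectors.* The spread constant $\operatorname{spr}(X)$ is the supremum of $\operatorname{Var}\ell(X)$ over 1-Lipschitz functions $\ell$. The recently proved Kannan–Lovász–Simonovits conjecture (see [14, Theorem 1.1]) implies that $\operatorname{spr}(X)\le c\,\lambda_{\max}(\Sigma_X)$ for log-concave $X$, with $c$ universal. Only the last assertion of Theorem 5 uses this fact.

## 4 Formulation of the Privacy-Distortion Trade-Off

Let $W$ denote the confidential attributes and $X\in\mathbb R^n$ the key attributes, with $\mathrm E\|X\|^2<\infty$.

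### 4.1 Distortion Criterion

A *rule* is a r.v. $Q$ such that $W\leftrightarrow X\leftrightarrow Q$ is a Markov chain. It publishes $\hat X=\mathrm E[X|Q]$, and its *distortion* is $\mathrm E\|X-\hat X\|^2$.

### 4.2 Privacy Criterion

The *leakage* of a rule is the r.v.
$$L_Q=\mathrm D\big(P_{W|Q}(\cdot|Q)\,\|\,P_W\big).$$
Its mean is $\mathrm I(W;Q)$. The rule is *t-close* if $L_Q\le t$ almost surely.

If $W\leftrightarrow Q\leftrightarrow Q'$, the chain rule for divergence gives
$$\mathrm E[L_Q\,|\,Q'=q']=L_{Q'}(q')+\mathrm I(W;Q\,|\,Q'=q').\tag{1}$$
In particular, $L_{Q'}\le\mathrm E[L_Q|Q']$. Thus publishing $\hat X$ in place of $Q$ preserves t-closeness.

### 4.3 Problem Statement

Taking infima over rules of distortion at most $\mathcal D$, define
$$\mathcal R(\mathcal D)=\inf\mathrm E\,L_Q,\qquad \mathcal T(\mathcal D)=\inf\operatorname{ess\,sup}L_Q.$$
The first is the privacy-distortion function of [1], and the second is its counterpart for t-closeness.

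Conversely, let $\mathcal D_{\mathcal R}(t)$ be the infimum of the distortion over rules with $\mathrm I(W;Q)\le t$, and let $\mathcal D_{\mathcal T}(t)$ be the infimum over t-close rules. Clearly $\mathcal R\le\mathcal T$ and $\mathcal D_{\mathcal R}\le\mathcal D_{\mathcal T}$. We ask how large the differences can be.

## 5 Theoretical Analysis

### 5.1 Validity of the Quadratic-Gaussian Lower Bound

Let $W\in\mathbb R^m$ have finite second moments and finite differential entropy. For $\Sigma_X\succ0$, put $H=\Sigma_{WX}\Sigma_X^{-1}$ and $\Sigma_{W|X}=\Sigma_W-H\Sigma_XH^{\mathrm T}$. The QGLB is
$$\mathcal R_{\mathrm{QGLB}}(\mathcal D)=\mathrm h(W)-\max_{\substack{0\preccurlyeq\Sigma\preccurlyeq\Sigma_X\\ \operatorname{tr}\Sigma\le\mathcal D}}\tfrac12\log\det\big(2\pi e(\Sigma_{W|X}+H\Sigma H^{\mathrm T})\big).\tag{2}$$
Theorem 2 of [1] asserts that $\mathcal R\ge\mathcal R_{\mathrm{QGLB}}$ for every joint distribution. Some further hypothesis is needed.

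**Proposition 1:** There are standard Gaussian scalars $W$ and $X$, not jointly Gaussian, such that $\mathcal R(\mathcal D)=0<\mathcal R_{\mathrm{QGLB}}(\mathcal D)$ at $\mathcal D=1-2/\pi$.

The argument in [1, Appendix B] replaces $(W,X,Q)$ by a Gaussian triple with the same covariance. That triple need not be a Markov chain. The remedy is to keep track of the regression $M=\mathrm E[W|X]$. Let $\Gamma$ be the covariance of the stacked vector $(X,M)$, and let $K=\mathrm E\operatorname{Cov}(W|X)$.

**Theorem 2:** If $W$ and $X$ have finite second moments and $\mathrm h(W)$ is finite, then
$$\mathcal R(\mathcal D)\ge\mathrm h(W)-\max_{\substack{0\preccurlyeq S\preccurlyeq\Gamma\\ \operatorname{tr}S_{11}\le\mathcal D}}\tfrac12\log\det\big(2\pi e(K+S_{22})\big),\tag{3}$$
where $S_{11}$ and $S_{22}$ are the diagonal blocks of $S$ corresponding to $X$ and $M$. If $M$ is affine in $X$ and $\Sigma_X\succ0$, the right-hand side equals (2).

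Both statements are proved in Appendix A. The Gaussian identity $\mathcal R=\mathcal R_{\mathrm{QGLB}}$ of [1] is unaffected.

### 5.2 t-Closeness in the Quadratic-Gaussian Case

Let $W$ and $X$ be jointly Gaussian, and assume without loss of generality that they are centered. Given a maximizer $\Sigma$ in (2), write $\Sigma_X-\Sigma=FF^{\mathrm T}$ with $F\in\mathbb R^{n\times n}$. Multiplying $F$ on the right by an orthogonal matrix, we may assume that
$$\Lambda=F^{\mathrm T}H^{\mathrm T}\Sigma_W^{-1}HF$$
is diagonal. Our rule has three steps.

1. Given $X$, draw $Z\sim\mathcal N(F^{\mathrm T}\Sigma_X^{-1}X,\ I-F^{\mathrm T}\Sigma_X^{-1}F)$.
2. Find the real number $\tau$ for which $Q=e^{-\tau\Lambda}Z$ satisfies $Q^{\mathrm T}\Lambda Q=\operatorname{tr}\Lambda$, and discard $\tau$. If $\Lambda=0$, set $Q=Z$.
3. Publish $\hat X=F\,\mathrm E[Z|Q]$.

Publishing $FZ$ after the first step is the optimal rule of [1]. The other two steps require only a monotone scalar equation and one-dimensional integrals.

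**Theorem 3:** Let $W$ and $X$ be jointly Gaussian, in any dimensions, with $\Sigma_W\succ0$ and $\Sigma_X\succ0$. Suppose that $t=\mathcal R_{\mathrm{QGLB}}(\mathcal D)$ is finite. Then the rule above is t-close, and at every output
$$\mathrm E\big[\|X-\hat X\|^2\,\big|\,Q\big]\le\mathcal D+\tfrac12\lambda_{\max}(\Sigma_X-\Sigma).\tag{4}$$
Consequently, for all $t\ge0$,
$$\mathcal D_{\mathcal R}(t)\le\mathcal D_{\mathcal T}(t)\le\mathcal D_{\mathcal R}(t)+\tfrac12\lambda_{\max}(\Sigma_X).\tag{5}$$
No constant smaller than 1/2 makes (5) true in all dimensions.

The proof is in Appendix B. In terms of leakage, the theorem places the t-closeness trade-off between two values of the QGLB. For $\mathcal D\ge\frac12\lambda_{\max}(\Sigma_X)$,
$$\mathcal R_{\mathrm{QGLB}}(\mathcal D)\le\mathcal T(\mathcal D)\le\mathcal R_{\mathrm{QGLB}}\big(\mathcal D-\tfrac12\lambda_{\max}(\Sigma_X)\big).\tag{6}$$

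### 5.3 Exact Gap for Independent Gaussian Pairs

For repeated copies of the scalar model of [1], the constant term can be found exactly.

**Theorem 4:** Let $(W_i,X_i)$, $i=1,\dots,n$, be i.i.d. jointly Gaussian pairs with unit variances and correlation $\rho$, where $0<|\rho|\le1$. Fix $0<d<1$ and put $s=\rho^2(1-d)$. As $n\to\infty$,
$$\mathcal T(nd)=-\tfrac n2\log(1-s)+\gamma(s)+o(1),$$
where
$$\gamma(s)=\begin{cases}\dfrac12\left(\dfrac{s^2}{1-s^2}+\log(1-s^2)\right),& s^2\le\frac12,\\[2ex] \dfrac12+\log s,& s^2\ge\frac12.\end{cases}$$

The proof is in Appendix C. The leading term is exactly $\mathcal R(nd)$, and $0<\gamma(s)<1/2$. The price of protecting every output is therefore positive, but in the limit it is less than half a nat for the whole record. There is no term of order $\sqrt n$, in contrast with lossy compression under an excess-distortion constraint [15].

The two branches correspond to different rules in the proof. For $s^2\le1/2$ it suffices to disclose a noisy direction of $X$. For $s^2>1/2$ our rule also discloses partial information about $\|X\|$.

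### 5.4 t-Closeness for Arbitrary Distributions

Without Gaussianity, outputs can still be merged in pairs. For finite alphabets this is a second postrandomization, computed by solving a transportation problem.

**Theorem 5:** Let $W$ be arbitrary and $\mathrm E\|X\|^2<\infty$. Any rule with mutual information at most $t<\infty$, distortion $\mathcal D$ and published value $\hat X$ can be postprocessed into a t-close rule of distortion at most $\mathcal D+\operatorname{spr}(\hat X)$. Consequently,
$$\mathcal D_{\mathcal T}(t)\le\mathcal D_{\mathcal R}(t)+\Big(\sqrt{\mathcal D_{\mathcal R}(t)}+\sqrt{\operatorname{spr}(X)}\Big)^2.\tag{7}$$
If $X$ is log-concave, then $\mathcal D_{\mathcal T}(t)\le3\mathcal D_{\mathcal R}(t)+2c\,\lambda_{\max}(\Sigma_X)$, with the universal constant $c$ of Section 3.

The proof is in Appendix D.

## 6 Numerical Results

We evaluate the formulas for $n=100$ i.i.d. pairs with $\rho=0.95$, the correlation used in [1]. No simulation is involved, and all leakages are in nats. The third column is the standard deviation $s\sqrt{n/2}$ of the leakage under the rule of [1]. The fourth is the bound from (6), rounded upwards.

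| $d$ | $\mathcal R(nd)$ | Std. dev. of leakage in [1] | Upper bound on $\mathcal T-\mathcal R$ | Limit of $\mathcal T-\mathcal R$ as $n\to\infty$ |
|---|---|---|---|---|
| 0.10 | 83.6 | 5.74 | 1.22 | 0.292 |
| 0.25 | 56.5 | 4.79 | 0.71 | 0.116 |
| 0.50 | 30.0 | 3.19 | 0.42 | 0.014 |
| 0.75 | 12.8 | 1.60 | 0.30 | 0.001 |

In each row, at equal distortion, our worst output exceeds the optimal average by less than a quarter of that standard deviation.

## 7 Conclusion

For jointly Gaussian data under MSE, the optimal mutual information can be turned into a KL t-closeness guarantee. The distortion price is at most $\frac12\lambda_{\max}(\Sigma_X)$, and this constant is sharp. The QGLB remains valid whenever the regression of $W$ on $X$ is affine, while (3) covers nonlinear regression.

Two questions are left open. We have found the exact limiting gap only for i.i.d. Gaussian pairs, and we do not know the best constants in (7).

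## Appendix A: Quadratic-Gaussian Lower Bound

### A.1 Counterexample

*Proof of Proposition 1:* Let $X\sim\mathcal N(0,1)$ have distribution function $\Phi$, and set
$$W=\Phi^{-1}\big(2\Phi(X)\bmod1\big),\qquad Q=\operatorname{sign}X.$$
Given either value of $Q$, the r.v. $2\Phi(X)\bmod 1$ is uniform on $(0,1)$. Hence $W$ is standard Gaussian and independent of $Q$. Since $\mathrm E[X|Q]=\sqrt{2/\pi}\,Q$, we obtain $\mathcal R(1-2/\pi)=0$.

Given $Q$, the r.v. $W$ has mean zero and is a strictly increasing function of $X$. Therefore $\rho=\mathrm E[WX]=\mathrm E\operatorname{Cov}(W,X|Q)>0$. Formula (2) then gives
$$\mathcal R_{\mathrm{QGLB}}(1-2/\pi)=-\tfrac12\log(1-2\rho^2/\pi)>0.\qquad\blacksquare$$

### A.2 Corrected Bound

*Proof of Theorem 2:* Let $Q$ be a rule of distortion at most $\mathcal D$, and let $S$ be the expected conditional covariance of $(X,M)$ given $Q$. Then $0\preccurlyeq S\preccurlyeq\Gamma$ and $\operatorname{tr}S_{11}\le\mathcal D$.

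The Markov property gives $\mathrm E[W|X,Q]=M$. Thus $W-\mathrm E[W|Q]$ is the sum of the uncorrelated vectors $W-M$ and $M-\mathrm E[M|Q]$, and its covariance is $K+S_{22}$. As in [1], the maximum-entropy property yields
$$\mathrm h(W|Q)\le\tfrac12\log\det\big(2\pi e(K+S_{22})\big),$$
which proves (3).

If $M$ is affine, its linear part is $H$, so $K=\Sigma_{W|X}$ and $\Gamma=P\Sigma_XP^{\mathrm T}$ with $P=\binom IH$. Any $S$ with $0\preccurlyeq S\preccurlyeq\Gamma$ has its range inside that of $P$. These matrices are therefore exactly the $P\Sigma P^{\mathrm T}$ with $0\preccurlyeq\Sigma\preccurlyeq\Sigma_X$. Their diagonal blocks are $\Sigma$ and $H\Sigma H^{\mathrm T}$, so (3) becomes (2). ∎

## Appendix B: Dimension-Free Price of t-Closeness

### B.1 Achievability

The following lemma describes the second step of the rule.

**Lemma 6:** Let $Z\sim\mathcal N(0,I_n)$, and let $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_n)\succcurlyeq0$ be nonzero. Almost surely there is a unique representation $Z=e^{\tau\Lambda}Q$ with $\tau\in\mathbb R$ and $Q$ in $\mathcal E=\{q:q^{\mathrm T}\Lambda q=\operatorname{tr}\Lambda\}$. Moreover,
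$$\mathrm E[Z^{\mathrm T}\Lambda Z\,|\,Q]=\operatorname{tr}\Lambda,\qquad\operatorname{tr}\operatorname{Cov}(Z|Q)\le\tfrac12.$$

*Proof:* If $\Lambda z\ne0$, the function $\tau\mapsto\sum_i\alpha_ie^{-2\alpha_i\tau}z_i^2$ decreases strictly from $\infty$ to $0$. Hence $(\tau,q)\mapsto e^{\tau\Lambda}q$ is a smooth bijection from $\mathbb R\times\mathcal E$ onto $\{z:\Lambda z\neq0\}$, a set of full measure.

Its differential is $e^{\tau\Lambda}(\Lambda q\,\mathrm d\tau+\mathrm dq)$. Since $\Lambda q$ is normal to $\mathcal E$, the Jacobian is $e^{\tau\operatorname{tr}\Lambda}\|\Lambda q\|>0$. It follows that, given $Q=q$, the density of $\tau$ is proportional to $e^{-\varphi}$, where
$$\varphi(\tau)=\tfrac12\|z(\tau)\|^2-\tau\operatorname{tr}\Lambda,\qquad z(\tau)=e^{\tau\Lambda}q.$$
Using $z'=\Lambda z$, we find
$$\varphi'=z^{\mathrm T}\Lambda z-\operatorname{tr}\Lambda,\qquad\varphi''=2\|z'\|^2>0.$$

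The function $\varphi$ grows linearly as $\tau\to-\infty$ and exponentially as $\tau\to+\infty$. So all moments of $z(\tau)$ are finite, and $\int\varphi'e^{-\varphi}=0$. This is the first claim. The Brascamp–Lieb inequality, applied to each coordinate, gives the second:
$$\sum_i\operatorname{Var}\big(z_i(\tau)\,\big|\,Q=q\big)\le\mathrm E\left[\frac{\sum_iz_i'(\tau)^2}{2\|z'(\tau)\|^2}\,\middle|\,Q=q\right]=\frac12.\qquad\blacksquare$$

*Proof of Theorem 3, except for sharpness:* The first step is well defined because $FF^{\mathrm T}\preccurlyeq\Sigma_X$. It produces $Z\sim\mathcal N(0,I)$ with $\operatorname{Cov}(X,Z)=F$. Hence $X-FZ$ is independent of $Z$ and has covariance $\Sigma$.

Given $Z$, the vector $W$ is Gaussian with mean $HFZ$ and covariance $\Sigma_{W|X}+H\Sigma H^{\mathrm T}$. This matrix is nonsingular because $t$ is finite, and (2) gives $\mathrm I(W;Z)=t$. By the formula for the divergence between Gaussian distributions, $L_Z$ equals $\frac12Z^{\mathrm T}\Lambda Z$ plus a constant. Its mean is $t$, so
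$$L_Z=t+\tfrac12\big(Z^{\mathrm T}\Lambda Z-\operatorname{tr}\Lambda\big).$$

If $\Lambda=0$, then $Q=Z$ is t-close and satisfies (4). Otherwise, (1) and Lemma 6 give $L_Q\le\mathrm E[L_Z|Q]=t$. Furthermore,
$$\operatorname{Cov}(X|Q)=\Sigma+F\operatorname{Cov}(Z|Q)F^{\mathrm T},$$
whose trace is at most $\mathcal D+\frac12\lambda_{\max}(FF^{\mathrm T})$. This is (4).

Finally, let $t\ge0$ be arbitrary, and take any rule with mutual information at most $t$ and distortion $\mathcal D$. Theorem 2 gives $\mathcal R_{\mathrm{QGLB}}(\mathcal D)\le t$. Applying the construction at $\mathcal D$ and taking the infimum proves (5). ∎

### B.2 Optimality of the Constant

We first record an identity for $W\sim\mathcal N(0,I_n)$. For a rule with finite leakage, put
$$v=\tfrac1n\operatorname{tr}\operatorname{Cov}(W|Q)>0,\qquad\Delta=\mathrm D\big(P_{W|Q}\,\|\,\mathcal N(\mathrm E[W|Q],vI)\big)\ge0.$$
Both are functions of $Q$. Expanding $L_Q$ and $\Delta$ in terms of the entropy of the posterior gives
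$$L_Q=\tfrac12\big(\mathrm E[\|W\|^2|Q]-n\big)-\tfrac n2\log v+\Delta.\tag{8}$$

*Proof of sharpness in Theorem 3:* Fix $0<\rho<1$ and let $W=\rho X+\sqrt{1-\rho^2}\,N$, with $X$ and $N$ independent $\mathcal N(0,I_n)$ vectors. Let $t_n=\mathrm I(W;X)=-\frac n2\log(1-\rho^2)$. Then $\mathcal D_{\mathcal R}(t_n)=0$ and $\lambda_{\max}(\Sigma_X)=1$. We show that $\liminf\mathcal D_{\mathcal T}(t_n)\ge1/2$.

It suffices to consider $t_n$-close rules of distortion at most 1. Put
$$\delta=\operatorname{tr}\operatorname{Cov}(X|Q),\qquad U=\mathrm E[\|X\|^2|Q]-n.$$
Since $N$ is independent of $(X,Q)$, we have $v=1-\rho^2+\rho^2\delta/n$. By (8) and $\log(1+x)\le x$,
$$t_n\ge L_Q\ge t_n+\frac{\rho^2}2\left(U-\frac{\delta}{1-\rho^2}\right).$$
Thus $U\le\delta/(1-\rho^2)$. As $\mathrm EU=0$ and $\mathrm E\delta\le1$, we get $\mathrm E|U|\le2/(1-\rho^2)$.

Now $\|\hat X\|^2-n=U-\delta$, so $\mathrm E\big|\|\hat X\|-\sqrt n\big|=O(n^{-1/2})$. By the central limit theorem, $\|X\|-\sqrt n\Rightarrow\mathcal N(0,1/2)$. Hence $\|X\|-\|\hat X\|$ has the same limit, and Fatou's lemma gives
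$$\liminf\mathrm E\|X-\hat X\|^2\ge\liminf\mathrm E\big(\|X\|-\|\hat X\|\big)^2\ge\tfrac12.\qquad\blacksquare$$

## Appendix C: Exact Gap

We prove Theorem 4, taking all means to be zero. Set
$$k=1-s,\qquad\kappa=1-s^2,\qquad r=-\tfrac12\log k,\qquad B_n=\frac{\|W\|^2-n}{\sqrt{2n}}.$$
For any rule, $W-\rho X$ is independent of $(X,Q)$. So the rule has distortion at most $nd$ if and only if
$$\mathrm E\|W-\mathrm E[W|Q]\|^2\le nk.\tag{9}$$

Define
$$\psi(u)=\frac{1-u}2+\frac12\left(\frac u\kappa-1-\log\frac u\kappa\right),\qquad0<u\le1.$$
Differentiation shows that the minimum of $\psi$ is attained at $u=\min\{1,\kappa/s^2\}$ and equals $\gamma(s)$.

Both halves of the proof use the following limit.

**Lemma 7:** Suppose that, given a σ-field $\mathcal F_n$, the vector $W'$ has distribution $\mathcal N(\mu_n,v_nI_n)$, where $\|\mu_n\|^2/n\to s$ and $v_n\to k$ in probability. Let $T_n\Rightarrow T$, where the $T_n$ are $\mathcal F_n$-measurable vectors of fixed dimension. Then
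$$\left(T_n,\ \frac{\|W'\|^2-\|\mu_n\|^2-nv_n}{\sqrt{2n}}\right)\Rightarrow(T,\sqrt\kappa\,\zeta),$$
with $\zeta\sim\mathcal N(0,1)$ independent of $T$.

*Proof:* By rotational invariance, the second component has the same conditional distribution as
$$\sqrt{2v_n\|\mu_n\|^2/n}\;G^{(1)}+v_n\frac{\|G\|^2-n}{\sqrt{2n}},$$
where $G\sim\mathcal N(0,I_n)$ is independent of $\mathcal F_n$ and $G^{(1)}$ is its first coordinate. The r.v.'s $G^{(1)}$ and $(\|G\|^2-n)/\sqrt{2n}$ converge jointly to independent standard Gaussians. The limiting variance is $2ks+k^2=\kappa$. ∎

### C.1 Converse

*Proof:* Fix $g$, and suppose that for infinitely many $n$ there is a rule satisfying (9) and $L_Q\le nr+g$. We must show that $g\ge\gamma(s)$.

In (8), write $v=ke^\xi$, and put $A_n=\mathrm E[B_n|Q]$. Then (9) says that $\mathrm Ee^\xi\le1$, and (8) becomes
$$L_Q-nr=\sqrt{n/2}\,A_n-\tfrac n2\xi+\Delta.\tag{10}$$
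Here $L_Q$, $A_n$ and the positive part of $\xi$ are integrable, and $\Delta\ge0$. So $\xi$ and $\Delta$ are integrable as well. Since $\mathrm EA_n=0$,
$$0\le\mathrm E\Delta+\tfrac n2\mathrm E(e^\xi-1-\xi)\le\mathrm EL_Q-nr\le g.\tag{11}$$

The nonnegative r.v.'s $\Delta$ and $nr+g-L_Q$ thus have means at most $g$. Hence $\mathrm E|L_Q-nr-\Delta|\le3g$, and (10) yields
$$\mathrm E\big|A_n-\sqrt{n/2}\,\xi\big|\le3g\sqrt{2/n}\to0.\tag{12}$$

The pairs $(A_n,B_n)$ are bounded in $L^2$. Pass to a subsequence along which $(A_n,B_n)\Rightarrow(A,B)$, so that $B\sim\mathcal N(0,1)$. For bounded continuous $f$, uniform integrability lets us pass to the limit in $\mathrm E[(B_n-A_n)f(A_n)]=0$. Therefore $\mathrm E[B|A]=A$, and
$$u:=\mathrm E(B-A)^2=1-\mathrm EA^2\le1.$$
By (12), $\frac n2(e^\xi-1-\xi)\Rightarrow A^2/2$. Fatou's lemma gives
$$\liminf\tfrac n2\mathrm E(e^\xi-1-\xi)\ge\tfrac12(1-u).\tag{13}$$

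Next, given $Q$, draw $W'\sim\mathcal N(\mathrm E[W|Q],vI)$, and put $B_n'=(\|W'\|^2-n)/\sqrt{2n}$. In probability, $v\to k$ and
$$\tfrac1n\|\mathrm E[W|Q]\|^2=1+\sqrt{2/n}\,A_n-v\to s.$$
Lemma 7 shows that $B_n'-A_n\Rightarrow\mathcal N(0,\kappa)$. By data processing,
$$\mathrm E\Delta=\mathrm D(P_{QW}\|P_{QW'})\ge\mathrm D(P_{B_n-A_n}\|P_{B_n'-A_n}).$$
Lower semicontinuity and the maximum-entropy property now give
$$\liminf\mathrm E\Delta\ge\mathrm D\big(P_{B-A}\,\|\,\mathcal N(0,\kappa)\big)\ge\frac12\left(\frac u\kappa-1-\log\frac u\kappa\right).\tag{14}$$
In particular $u>0$, since otherwise the divergence would be infinite. Combining (11), (13) and (14), we obtain $g\ge\psi(u)\ge\gamma(s)$. ∎

### C.2 Achievability

The construction uses two stages of Gaussian successive refinement [16], with the precision of the second stage depending on the outcome of the first.

*Proof:* Fix $g>\gamma(s)$. We construct rules that satisfy (9) for all large $n$ and have $\operatorname{ess\,sup}L_Q\le nr+g+o(1)$.

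*A scalar model.* Let $u$ minimize $\psi$, so that $\kappa<u\le1$. Take independent centered Gaussians $A$, $A'$ and $\zeta$ with variances $1-u$, $u-\kappa$ and $1$. Put
$$C=A+A',\qquad B=C+\sqrt\kappa\,\zeta.$$
Then $C$ has variance $s^2$. We can write $A=aC+\omega$, where $a$ is a constant and $\omega$ is a Gaussian r.v., possibly zero, independent of $(C,\zeta)$.

Let $J=\chi(A)$, where $\chi$ quantizes the line into finitely many intervals of positive probability. If $u=1$, use a single interval. Define the finite quantities
$$b=\mathrm E\operatorname{Var}(C|J),\qquad\iota_j=\mathrm I(B;C\,|\,J=j).$$
We have
$$\mathrm E\iota_J=\mathrm h(B|J)-\mathrm h(\sqrt\kappa\,\zeta)\ge\mathrm h(B|A)-\mathrm h(\sqrt\kappa\,\zeta)=\tfrac12\log(u/\kappa).$$
Refining $\chi$ brings $b$ arbitrarily close to $u-\kappa$. Since $\psi(u)<g$, we may fix $\chi$ so that
$$\frac{s^2-b}2+\frac b{2\kappa}-\mathrm E\iota_J<g.\tag{15}$$

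*The rule.* Let $\varepsilon=n^{-1/3}$. Take $G_1,G_2,G_3,N\sim\mathcal N(0,I_n)$, independent of each other and of $\omega$. Put
$$C_n=(s-\varepsilon)\frac{\|G_1\|^2-n}{\sqrt{2n}},\qquad J_n=\chi(aC_n+\omega),$$
and let $\bar C_n$ be $C_n$ clipped to $[-n^{1/10},n^{1/10}]$. Define
$$\theta_n=\mathrm E[C_n|J_n]+\frac{\bar C_n-\mathrm E[\bar C_n|J_n]}{1+s},\qquad\xi=\sqrt{\frac2n}\,\theta_n-\frac2n(\iota_{J_n}+g),\qquad v=ke^\xi.$$

We have $(C_n,J_n)\Rightarrow(C,J)$, and the fourth moments of $C_n$ are bounded. The finitely many conditional means above therefore converge. So $\theta_n$ also has bounded fourth moments, and it converges in distribution, jointly with $(C_n,J_n)$, to
$$\theta=\mathrm E[C|J]+\frac{C-\mathrm E[C|J]}{1+s}.$$

Also, $|\xi|=O(n^{-2/5})$ uniformly. For large $n$ it follows that $v>1-\rho^2$ and $0<k+\varepsilon-v<2\varepsilon$. We may then set
$$\begin{aligned}Y&=\sqrt{s-\varepsilon}\,G_1+\sqrt{k+\varepsilon-v}\,G_2,\\ \rho X&=Y+\sqrt{v-1+\rho^2}\,G_3,\\ W&=\rho X+\sqrt{1-\rho^2}\,N.\end{aligned}$$

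Given $(G_1,\omega)$, the vector $\rho X$ is Gaussian with mean $\sqrt{s-\varepsilon}\,G_1$ and nonrandom covariance $(\rho^2-s+\varepsilon)I$. Hence $(W,X)$ has exactly the required distribution. The triple $Q_0=(G_1,G_2,\omega)$ is a rule, because $N$ is independent of $(X,Q_0)$. Its posterior for $W$ is $\mathcal N(Y,vI)$. Our final rule is
$$Q=\big(J_n,\ Y/\|Y\|\big).$$
The joint distribution is unchanged by a common orthogonal transformation of $G_1,G_2,G_3,N$. Thus $Y/\|Y\|$ is independent of the tuple of invariants $(J_n,C_n,B_n,\xi,\|Y\|)$.

*Leakage.* Given $(G_1,\omega)$, we have $W\sim\mathcal N(\sqrt{s-\varepsilon}\,G_1,(k+\varepsilon)I)$. Hence $\mathrm E[B_n|G_1,\omega]=C_n$, and Lemma 7 gives $(C_n,J_n,B_n)\Rightarrow(C,J,B)$.

Apply (10) to $Q_0$, for which $\Delta=0$. Since $\mathrm E[\theta_n|J_n]=\mathrm E[C_n|J_n]=\mathrm E[B_n|J_n]$,
$$\mathrm E[L_{Q_0}|Q]=nr+\sqrt{n/2}\,\mathrm E[B_n|J_n]-\tfrac n2\mathrm E[\xi|J_n]=nr+g+\iota_{J_n}.$$
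By (1), data processing and the independence of the direction, on the event $J_n=j$ we have
$$L_Q\le nr+g+\iota_j-\mathrm I(B_n;C_n\,|\,J_n=j).$$
By lower semicontinuity, the last mutual information has limit inferior at least $\iota_j$. There are finitely many $j$, so $\operatorname{ess\,sup}L_Q\le nr+g+o(1)$.

*Distortion.* The independence of the direction also gives
$$\mathrm E\|W-\mathrm E[W|Q]\|^2=n\,\mathrm Ev+\mathrm E\operatorname{Var}\big(\|Y\|\,\big|\,J_n\big).\tag{16}$$
Since $\mathrm E\theta_n=0$ and $\xi\to0$ uniformly, a second-order expansion yields
$$\frac{n\,\mathrm Ev-nk}{2k}=\frac n2\mathrm E(e^\xi-1)\to\frac12\mathrm E\theta^2-\mathrm E\iota_J-g,\tag{17}$$
where $\mathrm E\theta^2=s^2-b+b/(1+s)^2$.

For the second term of (16), note that
$$\mathrm E\big[\|Y\|^2\,\big|\,G_1,\omega\big]=ns+\sqrt{2n}\,C_n-nk(e^\xi-1),$$
while the expected conditional variance of $\|Y\|^2$ is $O(n\varepsilon)$. As $n\xi^2=O(n^{1/5})$, we get
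$$\frac{\|Y\|^2-ns}{\sqrt{2n}}=C_n-k\theta_n+o(1)\quad\text{in }L^2.$$
The factor $\sqrt{2n}/(\|Y\|+\sqrt{ns})$ is bounded and tends to $1/\sqrt{2s}$ in probability. Multiplying by it and using the fourth-moment bounds,
$$\|Y\|-\sqrt{ns}=\frac{C_n-k\theta_n}{\sqrt{2s}}+o(1)\quad\text{in }L^2.$$
Therefore
$$\mathrm E\operatorname{Var}\big(\|Y\|\,\big|\,J_n\big)\to\frac b{2s}\left(1-\frac k{1+s}\right)^2=\frac{2sb}{(1+s)^2}.\tag{18}$$

Combining (16)–(18) with the identity $(1+2s/k)/(1+s)^2=1/\kappa$, we obtain
$$\frac{\mathrm E\|W-\mathrm E[W|Q]\|^2-nk}{2k}\to\frac{s^2-b}2+\frac b{2\kappa}-\mathrm E\iota_J-g.$$
The limit is negative by (15), so (9) holds for all large $n$. Letting $g\downarrow\gamma(s)$ completes the proof. ∎

## Appendix D: Merging Outputs in Pairs

*Proof of Theorem 5:* Write $Y=\hat X$, and let $\mu$ be its distribution. Then $\mathrm E[X|Y]=Y$ and $\mathrm I(W;Y)\le t$. The function $f(y)=L_Y(y)-\mathrm I(W;Y)$ is integrable and has mean zero. If it vanishes almost everywhere, $Y$ is already t-close. Otherwise its positive and negative parts define measures $f_+\mu$ and $f_-\mu$ of equal positive mass.

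We claim that these measures have a coupling $\pi$ such that, for some 1-Lipschitz function $\ell$,
$$\ell(y)-\ell(y')=\|y-y'\|\quad\text{for $\pi$-almost all }(y,y').\tag{19}$$
For finitely supported measures this is Kantorovich–Rubinstein duality [17]. In general, approximate both measures weakly by finitely supported ones of the same mass. Take corresponding pairs $(\pi_i,\ell_i)$, with $\ell_i$ extended to a 1-Lipschitz function on $\mathbb R^n$ and $\ell_i(0)=0$.

By the theorems of Prokhorov and Arzelà–Ascoli, along a subsequence $\pi_i\to\pi$ weakly and $\ell_i\to\ell$ locally uniformly. Tightness allows us to pass to the limit in
$$\int\min\{1,\ \|y-y'\|-\ell_i(y)+\ell_i(y')\}\,\mathrm d\pi_i=0.$$
The integrands are nonnegative, so (19) follows.

Now define a joint distribution of $(Q',Y)$. On $\{f=0\}$, keep the measure $\mu$ and set $Q'=(Y,Y)$. Elsewhere, let $Q'=(y,y')$ and $Y$ be distributed according to
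$$\pi(\mathrm dy,\mathrm dy')\left(\frac{\delta_y}{f(y)}+\frac{\delta_{y'}}{|f(y')|}\right),$$
where $\delta_y$ is the unit mass at $Y=y$. The marginal of $Y$ is $\mu$, so $Q'$ can be generated from $Y$ alone. The two weights give $\mathrm E[f(Y)|Q']=0$. By (1), $Q'$ is t-close.

Given $Q'$, the vector $Y$ takes at most two values, and by (19) the function $\ell$ preserves the distance between them. Hence $\operatorname{tr}\operatorname{Cov}(Y|Q')=\operatorname{Var}(\ell(Y)|Q')$. Since $\mathrm E[X|Y,Q']=Y$, the distortion of $Q'$ is
$$\mathcal D+\mathrm E\operatorname{Var}(\ell(Y)|Q')\le\mathcal D+\operatorname{spr}(Y).$$

For any 1-Lipschitz $\ell$ we have $\mathrm E(\ell(Y)-\ell(X))^2\le\mathcal D$. The triangle inequality in $L^2$ then gives $\sqrt{\operatorname{spr}(Y)}\le\sqrt{\mathcal D}+\sqrt{\operatorname{spr}(X)}$. Taking the infimum over rules proves (7). The log-concave case follows from $(x+y)^2\le2x^2+2y^2$ and the bound on the spread constant in Section 3. ∎
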